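# INFORMATION ALGEBRAS WITHOUT VARIABLES: CONTINUITY OF FOCUSING IN THE DOMAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an s-continuous information algebra, focusing is continuous in the piece of information. We call an information algebra *normal* if focusing is continuous in the domain, and ask which complete lattices of domains admit a faithful normal algebra. A complete Boolean algebra admits a compact or s-compact one exactly when it is a power set. It admits a continuous or s-continuous one exactly when it is a product of Maharam algebras, and a countably based s-continuous one exactly when it is a separable Maharam algebra. The s-compact case is settled for all complete lattices, and the s-continuous case for complemented modular ones. Finally, every measure algebra is realized by the closed constraints on a compact space of tuples, whereas a Maharam algebra obtained from Talagrand's construction has no such realization.

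*Keywords:* continuous information algebra; compact information algebra; lattice of domains; constraint system; Maharam algebra.

## 1. Introduction

A piece of information can be combined with another one, and it can be focused on a domain of interest. Kohlas's information algebras [1] axiomatize these two operations. In the familiar instances, such as relational databases and constraint systems, a domain is a set of variables. The axioms, however, allow any lattice of domains.

To describe approximation, Kohlas introduced compact information algebras. Guan and Li [2] distinguished four classes: continuous, s-continuous, compact and s-compact algebras. They proved that a continuous algebra is s-continuous exactly when the focusing $\phi^{\Rightarrow x}$ preserves directed suprema in $\phi$. The theory was later extended to a more general axiomatic setting [3], and representations by algebras of sets were developed in [4].

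Focusing has a second argument, and it is natural to require continuity in that argument too. If a domain is exhausted by smaller ones, then what is known about it should be the limit of what is known about them. We call such an algebra normal. Which lattices of domains are compatible with this requirement? In particular, must Boolean domains be sets of variables? To our knowledge these questions have not been considered.

Our results concern faithful algebras, in which distinct domains have distinct focusing operators. For a complete Boolean algebra of domains, compactness forces variables to exist and continuity does not. The Boolean algebras that occur in the continuous case are exactly the products of Maharam algebras (Theorem 3). We also determine the effect of two countability conditions (Theorem 4), and give criteria for non-Boolean lattices (Theorems 1 and 2). We then ask whether the new lattices of domains come from constraint systems on compact spaces. Measure algebras do. A Maharam algebra obtained from Talagrand's solution of Maharam's problem [5] does not (Theorem 5).

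The closest earlier work lies outside the theory of information algebras. Maharam [6] and Balcar, Główczyński and Jech [7] derived submeasures from topological properties of Boolean algebras, and our Lemma 3 is a Urysohn-type argument in that tradition. The use of translations of uniformly continuous functions in Lemma 4 follows Teleman's idea for topological groups [8]. Tsirelson [9] showed that completeness is a strong restriction on a noise-type Boolean algebra of σ-fields. Kalton and Roberts [10] proved that a vector measure with compact range in an F-space has a control measure. Theorem 5 is a nonlinear relative of their result, for one particular algebra.

Section 2 collects the notions we need. Section 3 introduces normal algebras and treats general lattices. Section 4 contains the Boolean classification, and Section 5 deals with constraint systems.

## 2. Preliminaries

Throughout, $D$ is a complete lattice with bottom $0$ and top $1$. Directed sets are nonempty. We abbreviate $\phi^{\Rightarrow x}$ to $\phi^x$.

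A (domain-free) *information algebra* $(\Phi,D)$ is a commutative monoid $(\Phi,\otimes,e)$ with a focusing operation satisfying
$$(\phi^y)^x=\phi^{x\wedge y},\qquad(\phi^x\otimes\psi)^x=\phi^x\otimes\psi^x,\qquad\phi^1=\phi,\qquad\phi\otimes\phi^x=\phi .$$
Since $D$ has a top, the third equation is equivalent to the usual support axiom. We write $\psi\le\phi$ if $\psi\otimes\phi=\phi$. Combination is the join for this order, and focusing is monotone in both arguments.

For continuous lattices, Scott-open sets, and the way-below relation $\ll$ with its interpolation property, see [11]. An element $\psi$ is *finite* if $\psi\ll\psi$. The following characterizations may be taken as definitions.

**Lemma 1** ([2], Section 3). *Let $(\Phi,D)$ be an information algebra.*

1. *It is continuous (resp. compact) if and only if $\Phi$ is a continuous (resp. algebraic) lattice.*
2. *It is s-continuous if and only if it is continuous and each map $\phi\mapsto\phi^x$ preserves directed suprema. In this case $\phi^x$ is the directed supremum of $\{\psi:\psi=\psi^x\ll\phi\}$.*
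3. *It is s-compact if and only if $\Phi$ is complete and each $\phi^x$ is the supremum of the finite elements $\psi=\psi^x\le\phi$.*

In a Boolean algebra, $a'$ denotes the complement of $a$. A *submeasure* is a monotone function $m$ into $[0,\infty)$ with $m(0)=0$ and $m(a\vee b)\le m(a)+m(b)$. It is *strictly positive* if it vanishes only at $0$. It is *continuous* if $\inf m(A)=0$ for every downward directed set $A$ with infimum $0$.

A *Maharam algebra* is a complete Boolean algebra with a strictly positive continuous submeasure $m$. This agrees with the usual definition by sequences, because such algebras satisfy the countable chain condition ([12], §393). It is a *measure algebra* if $m$ can be chosen additive. It is *separable* if it is separable in the metric $m(a\triangle b)$. By part 2 of the next lemma, separability does not depend on $m$. The lemma is standard, and we include its short proof.

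**Lemma 2.** *Let $m,n$ be continuous submeasures on a complete Boolean algebra.*

1. *The submeasure $m$ is countably subadditive. It has a support $s(m)$, such that $m(a)=0$ if and only if $a\wedge s(m)=0$.*
2. *For each $\varepsilon>0$ there is $\delta>0$ such that $a\le s(m)$ and $m(a)<\delta$ imply $n(a)<\varepsilon$.*
3. *A Maharam algebra with a countable order-dense subset is isomorphic to the power set of a countable set.*

**Proof.** 1. If $X$ is directed with supremum $x$, the elements $x\wedge z'$, $z\in X$, decrease to $0$. Hence $m(x)=\sup m(X)$. This gives countable subadditivity and a largest null element, whose complement is $s(m)$.

2. Otherwise there are $a_k\le s(m)$ with $m(a_k)\le2^{-k}$ and $n(a_k)\ge\varepsilon$. By part 1 the elements $\bigvee_{j\ge k}a_j$ decrease to $0$, contrary to the continuity of $n$.

3. Let $m$ be strictly positive, and suppose that no atom lies below some $b\ne0$. Let $s_1,s_2,\dots$ list the nonzero members of the dense set below $b$. Below each $s_k$ there is an infinite disjoint sequence of nonzero elements, and $m$ tends to $0$ along it. So we can choose $0\ne t_k\le s_k$ with $m(t_k)\le2^{-k-1}m(b)$. Then $b\wedge(\bigvee t_k)'$ is nonzero and lies above no $s_k$, a contradiction. Thus the algebra is atomic, and all its atoms belong to the dense set. ∎

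## 3. Normal Information Algebras

### 3.1. Definitions and the s-compact case

**Definition 1.** An information algebra $(\Phi,D)$ is *normal* if
$$\phi^{\bigvee X}=\bigvee_{x\in X}\phi^x$$
for all $\phi\in\Phi$ and all directed $X\subseteq D$. It is *faithful* if for $x\ne y$ there is a $\phi$ with $\phi^x\ne\phi^y$.

**Example 1.** Let $\Phi=D=\mathcal P(V)$, with $A\otimes B=A\cup B$ and $A^x=A\cap x$. This algebra is faithful, normal and s-compact.

Normality is not automatic. Let $\mathcal U$ be a nonprincipal ultrafilter on $V$, and let $\Phi=\{e,\phi\}$. Put $\phi^x=\phi$ for $x\in\mathcal U$ and $\phi^x=e$ otherwise. This algebra is s-compact but not normal.

We will repeatedly use the following fact about a faithful continuous algebra:
$$x\not\le y\quad\Longrightarrow\quad\text{there are }\psi\ll\phi=\phi^x\text{ with }\psi\not\le\phi^y. \tag{1}$$
Indeed, take $\chi$ with $\chi^x\ne\chi^{x\wedge y}$ and put $\phi=\chi^x$. Then $\phi^y<\phi$.

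**Theorem 1.** *A faithful normal s-compact algebra over $D$ exists if and only if, whenever $x\not\le y$, some Scott-open filter of $D$ contains $x$ and omits $y$. For distributive $D$, this holds if and only if $D$ is isomorphic to the lattice of open sets of a topological space.*

**Proof.** For a finite element $\psi$ of a normal algebra, put $F_\psi=\{z:\psi=\psi^z\}$. This is a filter. It is Scott open, because $\psi=\bigvee_{z\in X}\psi^z$ with $X$ directed implies $\psi=\psi^z$ for some $z\in X$. In the s-compact case, the element $\psi$ in (1) can be chosen finite with $\psi=\psi^x$. Then $x\in F_\psi$ and $y\notin F_\psi$.

Conversely, let $\mathcal F$ be the set of Scott-open filters. On $\mathcal P(\mathcal F)$ take union as combination, and put $A^x=\{F\in A:x\in F\}$. This is an s-compact algebra. It is normal because the filters are Scott open, and faithful because they separate points.

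The last assertion is the usual criterion for spatiality [11]. If a Scott-open filter $F$ omits $y$, Zorn's lemma gives an element $p\ge y$ that is maximal outside $F$. It is meet-irreducible, and hence prime when $D$ is distributive. Therefore $x\mapsto\{p\text{ prime}:x\not\le p\}$ is an isomorphism onto a topology. Conversely, the open neighbourhoods of a point form a Scott-open filter. ∎

### 3.2. Gauges and the s-continuous case

Without finite elements, a numerical invariant takes the place of the filter $F_\psi$.

**Definition 2.** A *gauge* on $D$ is an order-reversing map $\nu:D\to[0,1]$ such that
$$\nu(x\wedge y)\le\nu(x)+\nu(y),$$
and $\inf\nu(X)=0$ whenever $X$ is directed with supremum $1$. In particular $\nu(1)=0$.

**Lemma 3.** *Let $(\Phi,D)$ be normal and continuous, and let $\psi\ll\phi$. There is a gauge $\nu$ with the following properties.*

1. *If $\psi\not\le\phi^z$, then $\nu(z)=1$.*
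2. *For each $\varepsilon>0$ there are finitely many pairs $\alpha_j\ll\beta_j$ such that $\nu(z)\le\varepsilon$ whenever $\alpha_j\le\beta_j^z$ for all $j$.*

*If the algebra is s-continuous and $\phi=\phi^x$, we can also arrange that $\nu(x)=0$ and that always $\beta_j=\beta_j^x$.*

**Proof.** By interpolation, choose $\gamma_t$ for the dyadic numbers $t\in[0,1]$ so that $\gamma_0=\psi$, $\gamma_1=\phi$, and $\gamma_s\ll\gamma_t$ for $s<t$. Define
$$\nu(z)=\sup\{t-s:\ s<t,\ \gamma_s\not\le\gamma_t^z\},\qquad\sup\emptyset=0 .$$
This map reverses order and satisfies property 1.

Suppose $t-s>\nu(y)+\nu(z)$. Choose a dyadic $r$ with $r-s>\nu(y)$ and $t-r>\nu(z)$. Then
$$\gamma_s\le\gamma_r^y\le(\gamma_t^z)^y=\gamma_t^{y\wedge z}.$$
Hence $\nu(y\wedge z)\le\nu(y)+\nu(z)$.

For property 2, let $k$ be a power of two with $2/k\le\varepsilon$, and take the pairs $\gamma_{j/k}\ll\gamma_{(j+1)/k}$, $0\le j<k$. They suffice, because an interval $[s,t]$ of length at least $2/k$ contains some $[j/k,(j+1)/k]$.

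If $X$ is directed with supremum $1$, normality gives $\beta_j=\bigvee_{z\in X}\beta_j^z$. So a single $z\in X$ satisfies all the inequalities in property 2. Thus $\nu$ is a gauge.

Finally, let the algebra be s-continuous. If $\alpha\ll\beta=\beta^x$, interpolation and Lemma 1(2) give $\chi=\chi^x$ with $\alpha\ll\chi\ll\beta$. So when $\phi=\phi^x$ we can take $\gamma_t=\gamma_t^x$ for all $t>0$. This proves the last assertion. ∎

Conversely, a gauge $\nu$ determines an information algebra. Let $L_\nu$ be the set of monotone maps $f:D\to[0,1]$ such that
$$f(y)\le f(y\wedge w)+\nu(w)\qquad(y,w\in D). \tag{2}$$
The operations are
$$f\otimes g=\max(f,g),\qquad f^x(y)=f(x\wedge y).$$

**Lemma 4.** *The system $(L_\nu,D)$ is an s-continuous information algebra. If $D$ is complemented and modular, it is normal.*

**Proof.** The set $L_\nu$ contains the constants and is closed under focusing and pointwise suprema. Focusing preserves all suprema, and $f^x\le f$. The axioms follow.

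For $c\in D$ and $q\in[0,1]$, put
$$d(c,y)=\inf\{\nu(w):c\wedge w\le y\},\qquad g_{c,q}(y)=\max\{0,\,q-d(c,y)\}.$$
The function $d(c,\cdot)$ reverses order and satisfies $d(c,y\wedge w)\le d(c,y)+\nu(w)$. So $g_{c,q}\in L_\nu$, and $g_{c,q}(c)=q$. By (2), every $f\in L_\nu$ with $f(c)\ge q$ lies above $g_{c,q}$. Since suprema are pointwise, $g_{c,q}\ll f$ whenever $q<f(c)$. These elements have supremum $f$. Hence $L_\nu$ is a continuous lattice, and the algebra is s-continuous.

Now let $D$ be complemented and modular. Let $X$ be directed with supremum $x$, and fix a complement $\bar x$ of $x$. The elements $w_z=z\vee\bar x$, $z\in X$, are directed with supremum $1$. Modularity gives $x\wedge w_z=z$, so (2) yields
$$f^x(y)\le f(x\wedge y\wedge w_z)+\nu(w_z)=f^z(y)+\nu(w_z).$$
Since $\inf_z\nu(w_z)=0$, we obtain $f^x=\bigvee_{z\in X}f^z$. ∎

**Theorem 2.** *Let $D$ be complemented and modular. A faithful normal s-continuous algebra over $D$ exists if and only if, whenever $x\not\le y$, some gauge satisfies $\nu(x)=0<\nu(y)$. The condition is necessary for every complete lattice $D$.*

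**Proof.** Necessity follows from (1) and Lemma 3.

For sufficiency, take the product of the algebras $L_\nu$ over all gauges, with componentwise operations. It is normal and s-continuous by Lemma 4, since a product of continuous lattices is continuous. If $\nu(x)=0<\nu(y)$, then $f=1-\nu$ belongs to $L_\nu$ and $f^x(1)>f^y(1)$. So the product is faithful. ∎

**Example 2.** Let $D$ be the projection lattice of a factor of type II₁ with normalized trace $\operatorname{tr}$. It is complemented and modular. The identity $\operatorname{tr}(y\vee z)+\operatorname{tr}(y\wedge z)=\operatorname{tr}y+\operatorname{tr}z$ and the normality of the trace show that $\nu(z)=\operatorname{tr}x-\operatorname{tr}(x\wedge z)$ is a gauge. It vanishes exactly when $x\le z$. Hence a faithful normal s-continuous algebra over $D$ exists.

There is no s-compact one. A Scott-open filter contains all projections of trace sufficiently near $1$. Otherwise it would omit some $z_k$ with $\operatorname{tr}z_k\ge1-2^{-k}$, although the elements $\bigwedge_{j\ge k}z_j$ increase to $1$. But $0$ is a finite meet of projections of trace near $1$, so the filter is all of $D$.

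## 4. Boolean Algebras of Domains

From now on $D$ is a complete Boolean algebra. The formula $m(a)=\nu(a')$ identifies gauges with continuous submeasures bounded by $1$. The number $m(a)$ measures the information lost by eliminating the domain $a$.

**Theorem 3.** *Let $D$ be a complete Boolean algebra.*

1. *A faithful normal compact algebra over $D$ exists if and only if $D$ is isomorphic to a power set. It can then be chosen s-compact.*
2. *A faithful normal continuous algebra over $D$ exists if and only if $D$ is a product of Maharam algebras. It can then be chosen s-continuous.*

**Proof.** 1. Let $(\Phi,D)$ be faithful, normal and compact, and let $a\ne0$. Some finite $\psi$ satisfies $\psi^{a'}\ne\psi$, since otherwise focusing on $a'$ would be the identity. The Scott-open filter $F_\psi$ omits $a'$. As in Theorem 1, there is a prime element above $a'$. Its complement is an atom below $a$. So $D$ is complete and atomic, and hence a power set. Example 1 gives the converse.

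2. Let $(\Phi,D)$ be faithful, normal and continuous, and let $a\ne0$. Apply (1) with $x=1$ and $y=a'$. Lemma 3 gives a continuous submeasure $m$ with $m(a)=1$. Then $b=a\wedge s(m)$ is nonzero, and $[0,b]$ is a Maharam algebra. A maximal disjoint family of nonzero elements $b_i$ with this last property therefore has supremum $1$. Thus $D\cong\prod_i[0,b_i]$.

Conversely, suppose that $D$ is such a product, with strictly positive continuous submeasures $m_i\le1$ on the factors. If $x\not\le y$, choose $i$ with $x\wedge y'\wedge b_i\ne0$. The gauge $\nu(z)=m_i(z'\wedge x\wedge b_i)$ satisfies $\nu(x)=0<\nu(y)$. Theorem 2 applies. ∎

**Example 3.** The Lebesgue measure algebra admits a faithful normal s-continuous algebra, but no faithful normal compact one.

The algebra of regular open subsets of $\mathbb R$ is atomless and has a countable order-dense subset. By Lemma 2, it has no nonzero continuous submeasure. By Lemma 3, every normal continuous algebra over it satisfies $\phi^x=\phi$ for all $\phi$ and $x$.

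There are two natural countability conditions for an s-continuous algebra. We call it *countably based* if there is a countable $B\subseteq\Phi$ such that each $\phi$ is the directed supremum of the members of $B$ way below it. We say that it has a *countable strong basis* if there is a countable submonoid $\Gamma\subseteq\Phi$ satisfying the strong density axiom of [2]:
$$\phi^x=\bigvee\{\psi\in\Gamma:\psi=\psi^x\ll\phi\}\qquad(\phi\in\Phi,\ x\in D).$$
The second condition implies the first, and it is much more restrictive.

**Theorem 4.** *Let $D$ be a complete Boolean algebra.*

1. *A faithful normal countably based s-continuous algebra over $D$ exists if and only if $D$ is a separable Maharam algebra.*
2. *A faithful normal s-continuous algebra over $D$ with a countable strong basis exists if and only if $D$ is isomorphic to the power set of a countable set.*

**Proof.** 1. Let $D$ be a separable Maharam algebra with submeasure $m\le1$, and put $\nu(z)=m(z')$. In $L_\nu$ we have $d(c,y)=m(c\wedge y')$. If $x\not\le y$, then $g=g_{x,1}$ satisfies $g^x(x)=1>g^y(x)$, so $L_\nu$ is faithful.

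Taking $w=(y\triangle z)'$ in (2) shows that every $f\in L_\nu$ is $1$-Lipschitz for the metric $m(y\triangle z)$. Hence $f$ is the supremum of those $g_{c,q}$ for which $c$ lies in a fixed countable metrically dense set and $q<f(c)$ is rational. The finite joins of all $g_{c,q}$ with such $c$ and rational $q$ form the required set $B$.

Conversely, let $(\Phi,D)$ and $B$ be given. For each pair $\alpha\ll\beta$ in $B$ take a submeasure from Lemma 3, and list these as $m_1,m_2,\dots$. Then $m=\sum2^{-k}m_k$ is a continuous submeasure. Any pair $\psi\ll\phi$ can be refined to $\psi\le\alpha\ll\beta\le\phi$ with $\alpha,\beta\in B$. So (1) shows that $m$ is strictly positive.

To prove separability, put $P(x)=\{(\alpha,\beta)\in B^2:\alpha\le\beta^x\}$. The pairs $(P(x),P(x'))$ lie in the compact metrizable space $2^{B^2}\times2^{B^2}$. So there is a countable $C\subseteq D$ such that each $x$ admits a sequence $c_k\in C$ with $P(c_k)\to P(x)$ and $P(c_k')\to P(x')$. We show that the first convergence implies $m(x\wedge c_k')\to0$. The same argument applied to complements then gives $m(x\triangle c_k)\to0$.

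Suppose $\alpha\ll\beta=\beta^x$. Choose $\alpha_0\in B$ with $\alpha\le\alpha_0\ll\beta$. By s-continuity there is $\beta_0\in B$ with $\beta_0\le\beta$ and $\alpha_0\le\beta_0^x$. The pair $(\alpha_0,\beta_0)$ eventually belongs to $P(c_k)$, so $\alpha\le\beta^{c_k}$ for large $k$.

Now let $n$ be any submeasure supplied by the last assertion of Lemma 3 for this $x$. By property 2 of that lemma, $n(c_k')\to0$. Lemma 2(2) gives $m(c_k'\wedge s(n))\to0$. By (1), no nonzero $a\le x$ is null for all these $n$, so the join of their supports lies above $x$. Finitely many of the supports therefore cover $x$ up to an element of arbitrarily small $m$-value. It follows that $m(x\wedge c_k')\to0$.

2. Example 1 gives sufficiency. For necessity, we first show that each $\psi$ has a least supporting domain. Let $Z=\{z:\psi=\psi^z\}$, which is a filter, and let $s_\psi=\bigwedge Z$. The elements $s_\psi\vee z'$, $z\in Z$, are directed with supremum $1$, and
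$$\psi^{s_\psi\vee z'}=(\psi^z)^{s_\psi\vee z'}=\psi^{s_\psi}.$$
Normality gives $\psi=\psi^{s_\psi}$.

If $a\ne0$, some $\phi$ has $\phi^a\ne\phi^0$. By strong density there is $\psi\in\Gamma$ with $\psi=\psi^a\ne\psi^0$. Then $0\ne s_\psi\le a$. So $D$ has a countable order-dense subset. It is a Maharam algebra by part 1, and Lemma 2(3) finishes the proof. ∎

**Remark 1.** Call a labeled algebra normal or faithful when its associated domain-free algebra is so. Then Theorem 3 also holds for labeled algebras. Indeed, Section 4 of [2] shows that continuity and compactness pass from the labeled to the domain-free form, and that s-continuity and s-compactness pass in the other direction.

## 5. Constraint Systems

The algebras $L_\nu$ are abstract. We now ask whether the same Boolean algebras can be realized by constraints, that is, by sets of tuples with the operations of intersection and projection.

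### 5.1. Compact tuple spaces

The following is a compact, domain-free version of the tuple systems of [1].

**Definition 3.** A *compact tuple space* over a complete Boolean algebra $D$ is a nonempty compact Hausdorff space $K$ with closed equivalence relations $\equiv_x$, $x\in D$, such that:

1. $\equiv_1$ is equality, and $\equiv_{\bigvee X}$ is the intersection of the $\equiv_x$, $x\in X$, for every $X\subseteq D$;
2. for all $u,v\in K$ and $x\in D$, there is $w\in K$ with $w\equiv_xu$ and $w\equiv_{x'}v$.

We read $u\equiv_xv$ as "$u$ and $v$ agree on $x$", or "agree outside $x'$". The element $w$ is unique and is denoted by $u|_xv$. For fixed $x$, the map $(u,v)\mapsto u|_xv$ has closed graph, so it is continuous. The space is *faithful* if the relations $\equiv_x$ are distinct.

Let $\mathcal C(K)$ be the set of closed subsets of $K$, with
$$A\otimes B=A\cap B,\qquad A^x=\{v:u\equiv_xv\text{ for some }u\in A\}.$$

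**Proposition 1.** *The system $(\mathcal C(K),D)$ is a normal s-continuous information algebra. It is faithful if and only if $K$ is faithful.*

**Proof.** The set $A^x$ is closed by compactness. If $u\equiv_{x\wedge y}v$, then $u|_xv$ agrees with $u$ on $x$ and with $v$ on $y$. Hence $\equiv_{x\wedge y}$ is the composite of $\equiv_x$ and $\equiv_y$, which gives $(A^y)^x=A^{x\wedge y}$. The other axioms are immediate.

The information order is reverse inclusion. So $\mathcal C(K)$ is isomorphic to the continuous lattice of open subsets of $K$.

Let $(A_i,x_i)$ be a directed family in $\mathcal C(K)\times D$, and let $v\in\bigcap A_i^{x_i}$. The nonempty closed sets $\{u\in A_i:u\equiv_{x_i}v\}$ are downward directed, so they have a common point. Thus $v\in(\bigcap A_i)^{\bigvee x_i}$. This proves s-continuity and normality. The last assertion follows by focusing singletons. ∎

**Example 4.** If $D=\mathcal P(V)$, any product of nonempty compact Hausdorff spaces indexed by $V$ is a compact tuple space.

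If $D$ is the measure algebra of a finite measure $\mu$, take
$$K=\{u\in L^\infty(\mu):0\le u\le1\}$$
with the weak* topology, and let $u\equiv_xv$ mean $1_xu=1_xv$. Multiplication by $1_x$ is weak* continuous, so this is a faithful compact tuple space. When $\mu$ is atomless, it gives a constraint system with no variables.

A compact tuple space produces submeasures with a finiteness property: up to a given error, only finitely many behaviours inside a domain can be distinguished from outside it. For a submeasure $m$ and $c\in D$, put
$$\Delta_c(a,b)=\sup_{h\le c'}\max\bigl\{0,\ m((a\wedge c)\vee h)-m((b\wedge c)\vee h)\bigr\}.$$
This quantity depends only on $a\wedge c$ and $b\wedge c$. It vanishes if $a\le b$, and it satisfies the triangle inequality. If $c$ is the disjoint join of $c_1,\dots,c_k$, then replacing $a$ by $b$ on one piece at a time gives
$$\Delta_c(a,b)\le\sum_i\Delta_{c_i}(a,b). \tag{3}$$

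**Lemma 5.** *Suppose that a Maharam algebra $D$ has a faithful compact tuple space. Then $D$ has a strictly positive continuous submeasure $m$ with the following property. For all $c\in D$ and $\varepsilon>0$, the set $D$ splits into finitely many classes such that $\Delta_c(a,b)\le\varepsilon$ whenever $a$ and $b$ lie in the same class.*

**Proof.** For a continuous map $F$ from $K$ into a Banach space, put
$$m_F(a)=\sup\{\|F(u)-F(v)\|:u\equiv_{a'}v\}.$$
If $u$ and $v$ agree outside $a\vee b$, then $v|_au$ agrees with $u$ outside $a$ and with $v$ outside $b$. So $m_F$ is a submeasure.

It is continuous. Indeed, as $a$ decreases to $0$, the closed sets $\{(u,v):u\equiv_{a'}v,\ \|F(u)-F(v)\|\ge\varepsilon\}$ have empty intersection, so one of them is empty.

By faithfulness, the supports of the $m_f$, for continuous $f:K\to[0,1]$, have join $1$. Since $D$ is a Maharam algebra, countably many functions $f_1,f_2,\dots$ suffice. Put $F=(2^{-k}f_k)_k:K\to c_0$. Then $m=m_F$ is strictly positive.

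Fix $c$ and $\varepsilon$. The map $(u,w)\mapsto F(u|_cw)$ is continuous on the compact space $K^2$. So $K$ has a finite partition into sets $P_i$ such that
$$\|F(u|_cw)-F(\tilde u|_cw)\|\le\varepsilon/2$$
for all $w$, whenever $u$ and $\tilde u$ lie in the same part. Let $R(a)$ be the set of pairs $(i,j)$ for which some $u\in P_i$ and $v\in P_j$ agree outside $a$. There are finitely many possibilities for $R(a)$, and they define the classes.

Suppose that $R(a)=R(b)$, that $h\le c'$, and that $u,v$ agree outside $(a\wedge c)\vee h$. Then $u$ and $v_1=v|_cu$ agree outside $a$. So there are $\tilde u,\tilde v$, in the same parts as $u,v_1$ respectively, which agree outside $b$. The tuples $\tilde u|_cu$ and $\tilde v|_cv$ agree outside $(b\wedge c)\vee h$. Their images under $F$ are within $\varepsilon/2$ of $F(u|_cu)=F(u)$ and $F(v_1|_cv)=F(v)$ respectively. Hence $\Delta_c(a,b)\le\varepsilon$. ∎

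### 5.2. A Maharam algebra with no faithful compact tuple space

Let $T=\prod_{n\ge1}\{1,\dots,2^n\}$. A submeasure is *exhaustive* if it tends to $0$ along every disjoint sequence. The next lemma states everything we use from Talagrand's construction.

**Lemma 6** (Talagrand [5]; see also [12], §394). *There is an exhaustive submeasure $\lambda$ on the clopen subsets of $T$ with the following properties.*

(T1) *$\lambda(T)\ge4$.*

(T2) *For each $\delta>0$ there is $N$ such that $\lambda\{z:z_n\ne i\text{ for all }n\in I\}\le\delta$ whenever $|I|=N$ and $1\le i\le2^{\min I}$.*

(T3) *For each $\delta>0$ there is $M=M(\delta)$ such that $\lambda(T\setminus\bigcup_{j\le M}H_j)\le\delta$ whenever $H_1,\dots,H_M$ depend on pairwise disjoint finite intervals of coordinates and $\lambda(H_j)>1$ for all $j$.*

**Proof.** We explain how to read this off from [5]. Section 4 of that paper defines submeasures $\varphi_{1,p}\le\dots\le\varphi_{p,p}$ and passes to a limit along a nonprincipal ultrafilter. Let $\lambda$ be the limit of $\varphi_{1,p}$ along that ultrafilter. It is dominated by Talagrand's final submeasure, whose exhaustivity is proved in his Section 6. The main estimate of his Section 5 gives (T1). Property (T2) already holds for $\varphi_{p,p}$, which does not depend on $p$, by the definition of his class $\mathcal D$.

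For each $k$ there is an integer $M_k$, independent of $p>k$, such that $\varphi_{k,p}(X)\le2^{-k}$ for every clopen set $X$ that is $(I,\varphi_{k+1,p})$-thin with $|I|=M_k$. A sufficient condition for this thinness is the following: for consecutive $i<j$ in $I$, the set $X$ is disjoint from some $H$ that depends only on the coordinates in $(i,j]$ and has $\varphi_{k+1,p}(H)>1$.

In (T3), choose $k$ with $2^{-k}\le\delta$, put $M=M_k$, and let $I$ consist of the right endpoints of the intervals. For almost all $p$ we have $\varphi_{k+1,p}(H_j)\ge\varphi_{1,p}(H_j)>1$ for every $j$. So $X=T\setminus\bigcup H_j$ satisfies $\varphi_{1,p}(X)\le2^{-k}$ for these $p$. ∎

Let $\mathfrak T$ be the metric completion of the clopen algebra modulo $\lambda$-null sets. Since $\lambda$ is exhaustive, $\mathfrak T$ is a separable Maharam algebra, and $\lambda$ extends to a strictly positive continuous submeasure on it ([12], §393).

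**Theorem 5.** *Every product of measure algebras has a faithful compact tuple space. The algebra $\mathfrak T$ has none, although there is a faithful normal countably based s-continuous information algebra over $\mathfrak T$.*

To prove the negative assertion, we treat widely separated coordinates of $T$ as repeated trials. Lemma 5 allows a trial to be delayed depending on earlier outcomes, as in Doob's optional skipping theorem. It will follow that the waiting time for a block of length $L$ that omits a given digit is exponential in $L$. On the other hand, every such block omits one of the first $L+1$ digits, and this gives a polynomial bound.

**Proof.** The first assertion follows by taking products of the spaces in Example 4. The last follows from Theorem 4. Suppose that $\mathfrak T$ has a faithful compact tuple space, and let $m$ be given by Lemma 5.

*Step 1. Events.* Let $\mathbb N=\{1,2,\dots\}$. An *event of length $L$* is a subset $E$ of $\mathbb N^{\mathbb N}$ that depends only on the first $L$ coordinates. For $\bar n=(n_1,\dots,n_L)$, put
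$$E[\bar n]=\{z\in T:(z_{n_1},\dots,z_{n_L},1,1,\dots)\in E\}.$$
This is a clopen set, which we also regard as an element of $\mathfrak T$.

Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$, and write
$$\operatorname{Lim}=\lim_{n_1\to\mathcal U}\cdots\lim_{n_L\to\mathcal U}.$$
This is the limit along the ultrafilter $\mathcal U^{\otimes L}$. That ultrafilter concentrates on increasing tuples, and its projection to any $\ell$ of the coordinates, taken in order, is $\mathcal U^{\otimes\ell}$. Define two submeasures on events by
$$\lambda^*(E)=\operatorname{Lim}\lambda(E[\bar n]),\qquad m^*(E)=\operatorname{Lim}m(E[\bar n]).$$
Their values do not change when unused coordinates are inserted at fixed positions. By Lemma 2(2), each is absolutely continuous with respect to the other in the $\varepsilon$–$\delta$ sense.

Write $\overline E$ for the complement of $E$, and $\theta E=\{\omega:(\omega_2,\omega_3,\dots)\in E\}$ for its delay by one step. For a finite word $w$, the *section* $E_w$ is $\{\omega:w\omega\in E\}$. If $E$ has length $L$, put
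$$E\cdot F=E\cap\theta^LF,\qquad E^n=\bigcap_{0\le t<n}\theta^{tL}E,\qquad nE=\bigcup_{0\le t<n}\theta^{tL}E .$$
Lengths add under the product, and $E^n$ and $nE$ have length $nL$. Thus $E^n$ says that all of $n$ successive trials of $E$ succeed, and $nE$ says that at least one does. Property (T3) gives
$$\lambda^*(E)>1\quad\Longrightarrow\quad\lambda^*\bigl((\overline E)^{M(\delta)}\bigr)\le\delta . \tag{4}$$

*Step 2. Delays.* Write $E\preceq F$ if $\operatorname{Lim}\Delta_c(E[\bar n],F[\bar n])=0$ for all $c\in\mathfrak T$, where a common length is used. This relation is transitive and contains inclusion. Taking $c=1$ shows that $E\preceq F$ implies $m^*(E)\le m^*(F)$. We claim:

(a) $\theta E\preceq E\preceq\theta E$.

(b) If $E_w\preceq F_w$ for all words $w$ of some fixed length, then $E\preceq F$.

For (a), fix $c$ and $\varepsilon$. One of the finitely many classes of Lemma 5 contains $E[\bar n]$ for $\mathcal U^{\otimes L}$-almost all $\bar n$. For almost all $(n_1,\dots,n_{L+1})$, that class contains both $E[n_1,\dots,n_L]$ and $E[n_2,\dots,n_{L+1}]$. So both limits in question are at most $\varepsilon$.

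For (b), it suffices by induction to treat words of length one. Fix $c$ and $n_1$, and put $c_i=c\wedge\{z:z_{n_1}=i\}$. By (3),
$$\Delta_c(E[\bar n],F[\bar n])\le\sum_{i\le2^{n_1}}\Delta_{c_i}\bigl(E_i[n_2,\dots,n_L],F_i[n_2,\dots,n_L]\bigr).$$
The iterated limit of this finite sum over $n_2,\dots,n_L$ is $0$. This proves (b).

*Step 3. A polynomial bound.* Put $M_0=M(1)$. By (4) and (T1), $\lambda^*(E)>1$ implies $\lambda^*(M_0E)>2$. For events of a common length we have $n(E\cup F)=nE\cup nF$. Hence
$$\lambda^*(n(E\cup F))>2\quad\Longrightarrow\quad\lambda^*(M_0nE)>2\ \text{ or }\ \lambda^*(M_0nF)>2 .$$
Repeated halving shows that, if $2^k$ events cover $\mathbb N^{\mathbb N}$, then one of them, say $E$, satisfies
$$\lambda^*(M_0^kE)>2. \tag{5}$$

*Step 4. An exponential bound.* Choose $\eta>0$ such that $m^*(G)\le\eta$ implies $\lambda^*(G)\le1$. Next choose $\delta>0$ such that $\lambda^*(G)\le\delta$ implies $m^*(G)\le\eta/4$, and put $r=M(\delta)$. Let $S_i=\{\omega:\omega_1\ne i\}$. By (T2) there is $N$, independent of $i$, with
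$$m^*(S_i^N)\le\frac{\eta}{4r}.$$
Fix $i$ and put $S=S_i^N$. We claim that for every event $E$ and every $n\ge1$,
$$\lambda^*(nE)\le1\quad\Longrightarrow\quad\lambda^*\bigl(2n(E\cdot S)\bigr)\le1 . \tag{6}$$

Let $E$ have length $L$. Divide the coordinates into rounds of length $L+N$, each consisting of a trial of $E$ followed by a trial of $S$. We use two families of events:

- $A_{k,q}$ says that $E$ succeeds in at least $q$ of the first $k$ rounds.
- $G_{k,q}$ says that $E$ succeeds for the $q$-th time in one of the first $k$ rounds, and that $S$ succeeds in that round.

Then
$$n(E\cdot S)\subseteq A_{n,r}\cup G_{n,1}\cup\dots\cup G_{n,r-1}. \tag{7}$$

First we show that $G_{k,q}\preceq S$ for all $q\ge1$, by induction on $k$. For $k=0$ the event is empty. For $k>0$, its section at a word $w$ of length $L$ is
$$\begin{cases}S&\text{if }E\text{ succeeds on }w\text{ and }q=1,\\ \theta^NG_{k-1,q-1}&\text{if }E\text{ succeeds on }w\text{ and }q>1,\\ \theta^NG_{k-1,q}&\text{if }E\text{ fails on }w.\end{cases}$$
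Each of these is $\preceq S$ by (a) and the induction hypothesis. By (b) and (a), $G_{k,q}\preceq\theta^LS\preceq S$.

Next put $U_k=A_{k,1}$, regarded as an event of length $k(L+N)$, and put $U=U_n$. We show that
$$A_{k,q}\preceq U_k\cdot U^{q-1}\qquad(0\le k\le n,\ q\ge1),$$
by induction on $q$ and then on $k$. For $k=0$ the left side is empty. For $k>0$, compare the sections after the first round.

If $E$ has failed, the sections are $A_{k-1,q}$ and $U_{k-1}\cdot U^{q-1}$, and the induction on $k$ applies. If $E$ has succeeded, they are $A_{k-1,q-1}$ and a delay of $U^{q-1}$. For $q=1$ both are the whole space. For $q>1$, the induction on $q$ gives
$$A_{k-1,q-1}\subseteq A_{n,q-1}\preceq U^{q-1}.$$
Now (a) and (b) complete the induction. In particular $A_{n,r}\preceq U^r$.

Assume $\lambda^*(nE)\le1$. The event $U$ is $nE$ with unused coordinates inserted, so $\lambda^*(U)\le1$ and $\lambda^*(\overline U)\ge3$. By (4), $\lambda^*(U^r)\le\delta$. Hence $m^*(A_{n,r})\le\eta/4$, and (7) gives
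$$m^*(n(E\cdot S))\le\frac\eta4+r\cdot\frac{\eta}{4r}=\frac\eta2 .$$
The event $2n(E\cdot S)$ is the union of $n(E\cdot S)$ and a delay of it. Its $m^*$-value is therefore at most $\eta$, which proves (6).

Since $\lambda^*(S)\le1$, iteration of (6) yields
$$\lambda^*\bigl(2^j\,S_i^{N(j+1)}\bigr)\le1\qquad\text{for all }i\ge1,\ j\ge0. \tag{8}$$

*Step 5. The contradiction.* Let $L=N(j+1)$ and $k=\lceil\log_2(L+1)\rceil$. A word of length $L$ omits one of the digits $1,\dots,2^k$. So the events $S_i^L$, $i\le2^k$, cover $\mathbb N^{\mathbb N}$. Comparing (5) with (8), we find
$$2^j<M_0^k\le\bigl(2N(j+1)+2\bigr)^{\log_2M_0}.$$
The constants $N$ and $M_0$ do not depend on $j$, so this fails for large $j$. ∎

**Remark 2.** The results give three classes of complete Boolean algebras, each properly contained in the next. They are the lattices of domains of:

1. faithful normal compact algebras;
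2. faithful constraint systems on compact tuple spaces;
3. faithful normal continuous algebras.

The first class consists of the power sets, and the third of the products of Maharam algebras. The Lebesgue measure algebra lies in the second class but not in the first. The algebra $\mathfrak T$ lies in the third but not in the second.

## 6. Conclusion

Continuity of focusing in the domain places an exact restriction on a complete Boolean algebra of domains. For faithful compact algebras, the domains must be sets of variables. For faithful continuous algebras, they must form a product of Maharam algebras, and every such product occurs. Not all of these products can be realized by compact constraint systems.

Two questions remain open. We do not know whether every complete Boolean algebra with a faithful compact tuple space is a product of measure algebras; the proof of Theorem 5 uses the uniform estimate (T3) of Talagrand's example. We also do not know whether the gauge condition of Theorem 2 is sufficient for arbitrary complete lattices.
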